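\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Approximate Weighted EFX\\ for Two Additive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of $m$ indivisible goods between two agents with additive
valuations and positive weights summing to one. Hajiaghayi, Springer and Yami gave a
moving-knife algorithm that achieves weighted envy-freeness up to any good (WEFX) within a
factor $\frac{w}{2\sqrt[3]{m}}$, where $w$ is the larger weight. We prove their theorem by
a single halving argument, with no auxiliary lemmas. The argument shows that the same
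algorithm achieves the larger factor $\frac{w}{1+w}\ge\frac13$ when given that target.

A second, independent proof of a few lines obtains the factor $1/\sqrt2$ from
cut-and-choose by rounding the ratio of the weights. With one further lemma, which neither
short proof uses, we show that the optimal constant for two additive agents is
$1/\sqrt{\varphi}\approx0.786$, where $\varphi$ is the golden ratio.
\end{abstract}

\section{Introduction}
A division of resources is \emph{envy-free} if nobody would rather have somebody else's
share. This can be impossible when the goods cannot be split, so weaker requirements are
used. Among the strongest of these is \emph{envy-freeness up to any good} (EFX)
\cite{CKM}, which tolerates envy only if it vanishes whichever good is deleted from the
envied bundle. Two agents with equal claims always have an EFX allocation \cite{PR}.

Claims are often unequal, as they are for partners who own different fractions of a firm.
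Each agent then has a weight, and bundles are compared by value per unit of weight
\cite{CISZ}. Hajiaghayi, Springer and Yami \cite{HSY} showed that the weighted form of EFX,
called WEFX, can be unattainable even for two additive agents. Their main theorem
\cite[Theorem~11]{HSY} is that a moving-knife algorithm finds a
$\frac{w}{2\sqrt[3]{m}}$-WEFX allocation for two such agents. The algorithm tries four
allocations. Its analysis uses five lemmas to turn the four possible failures into four
inequalities, and then shows by elimination that they are incompatible. The purpose of this
paper is to replace that analysis with a direct argument.

\begin{table}[t]
\centering
\begin{tabular}{l|c|l}
 & \textbf{Factor} & \textbf{Reference}\\ \hline
Moving knife & $w/(2\sqrt[3]{m})$ & \cite[Thm.~11]{HSY}\\
Existence of a constant factor & $1/4$ & \cite[Thm.~4.8]{NT}\\ \hline
The same moving knife & $w/(1+w)\ge1/3$ & Thm.~\ref{thm:main}\\
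Cut-and-choose with rounding & $1/\sqrt2$ & Thm.~\ref{thm:cut}\\
Cut-and-choose and one more lemma & $1/\sqrt\varphi$ (optimal) & Thm.~\ref{thm:opt}
\end{tabular}
\caption{WEFX guarantees for two additive agents and $m$ goods. The weights sum to one,
$w$ is the larger weight, and $\varphi=(1+\sqrt5)/2$.}
\label{tab:summary}
\end{table}

\subsection{Our Contributions}
Our main contribution is the proof of Theorem~\ref{thm:main}, which contains the theorem of
\cite{HSY} for their own algorithm. The knife stops at one good. Each agent would have her
full weighted share if she received that good together with her side of the knife. So
either the good or her side gives the agent of smaller weight half of her share, and the
other agent can concede either one. That is the whole proof. The number of goods never
enters the estimates, and the resulting factor is at least $1/3$.

If the algorithm may be changed, there is an equally short proof with no cases and no
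normalization of values. Theorem~\ref{thm:cut} rounds the ratio of the weights to an integer
and runs cut-and-choose. The factor is $1/\sqrt2$, whereas $\frac{w}{2\sqrt[3]{m}}$ is
always below $1/2$.

As a supplement, Theorem~\ref{thm:opt} raises the factor to $1/\sqrt\varphi$, matching the
counterexample of \cite{HSY}. All of these results concern two agents with nonnegative
additive valuations, and no proof relies on an outside result. Table~\ref{tab:summary}
collects the guarantees.

\subsection{Further Related Work}
Suksompong \cite{Suk} surveys weighted fair division and asks whether a constant
approximation of WEFX is always possible. Exact WEFX allocations exist for binary additive
valuations \cite{NT} and for bivalued ones \cite{LZ}.

The closest work after \cite{HSY} is that of Neoh and Teh \cite[Theorem~4.8]{NT}, who show
that two additive agents always have a $\frac14$-WEFX allocation. This is the best earlier
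constant known to us. It is at least the factor of \cite{HSY} exactly when $m\ge8w^3$, and
each of our three guarantees is stronger than both. We were unable to consult the appendix
containing their proof. Our comparison with them is therefore of statements only, and we
cannot exclude an overlap between their argument and our first one.

Both procedures below come from \cite{HSY}. Two shares that overlap in one contested good
are familiar from the adjusted winner procedure \cite{BT} and its weighted version
\cite{CISZ}. Cut-and-choose with several piles is used in
\cite[Algorithm~1 and Theorem~10]{HSY} to obtain exact WEFX when the ratio of the weights is
an integer. It builds on the protocol of Plaut and Roughgarden \cite{PR} and on Graham's
greedy rule \cite{Gra}. We include its short analysis in full. What Theorem~\ref{thm:cut}
adds is the observation that rounding makes it apply to all weights.

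\section{Preliminaries and Basic Definitions}
\paragraph{Fair Allocation Problem.}
Throughout, $\M$ is a set of $m\ge1$ goods and there are two agents. Agent $i$ has a weight
$w_i>0$, with $w_1+w_2=1$, and an additive valuation $v_i:2^{\M}\to\mathbb{R}_{\ge0}$. We
put $w=\max\{w_1,w_2\}$. An allocation is a partition $(\A_1,\A_2)$ of all of $\M$, in which
a bundle may be empty.

\paragraph{Fairness Criteria.}
As in \cite{HSY}, the deleted good may be one of value zero.

\begin{definition}
For $0\le\alpha\le1$, an allocation is \emph{$\alpha$-WEFX} if, whenever $\{i,j\}=\{1,2\}$,
\[
\frac{v_i(\A_i)}{w_i}\ \ge\ \alpha\cdot\frac{v_i(\A_j\setminus\{a\})}{w_j}
\qquad\text{for all } a\in\A_j .
\]
It is \emph{WEFX} if this holds with $\alpha=1$.
\end{definition}

\section{Weighted Division of Indivisible Goods}
We first recall the limit on what can be achieved, and then prove the guarantees.

\subsection{General Impossibility}
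Let $\varphi=(1+\sqrt5)/2$. The following bound is used only for the optimality claim in
Theorem~\ref{thm:opt}. It is verified in the appendix.

\begin{proposition}[{\cite[Theorem~8 and its proof]{HSY}}]\label{prop:upper}
There is an instance with two additive agents and four goods that has no $\alpha$-WEFX
allocation for any $\alpha>1/\sqrt\varphi$.
\end{proposition}

\subsection{Two Agent Procedures}
\paragraph{The moving knife.}
Algorithm~\ref{alg:knife} restates \cite[Algorithm~2]{HSY}.\footnote{In Case IV the
pseudocode of \cite{HSY} maximizes over an undefined set $B_1$, and their analysis uses
$\{g_1,\dots,g_k\}$. Our proof works for any set containing $g_k$.} Its first step presumes
that neither valuation is identically zero. (Otherwise, leaving an agent who values nothing
with the empty bundle is WEFX.) The naming in its second step is always possible: if
$v_1(G)<w_1$, then $v_2(\M\setminus G)\ge v_1(\M\setminus G)>w_2$, so exchanging the agents
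works.

\begin{algorithm}[ht]
\caption{The moving knife of \cite{HSY}, with target factor $\alpha$}\label{alg:knife}
\begin{algorithmic}[1]
\STATE Scale the valuations so that $v_1(\M)=v_2(\M)=1$.
\STATE Name the agents so that $G=\{a\in\M: v_1(a)\ge v_2(a)\}$ satisfies $v_1(G)\ge w_1$.
\STATE List $G$ as $g_1,g_2,\dots$ in nonincreasing order of $v_1$.
\STATE Take the largest $k\in\{1,\dots,|G|\}$ with $v_1(\{g_1,\dots,g_{k-1}\})\le w_1$.
\STATE Form four allocations, in each of which the other agent gets the remaining goods:\\
\quad Case I: $\A_1=\{g_1\}$.\\
\quad Case II: $\A_1=\{g_1,\dots,g_{k-1}\}$.\\
\quad Case III: $\A_1=\{g_1,\dots,g_k\}$.\\
\quad Case IV: $\A_2=\{h\}$, where $h$ maximizes $v_2$ on $\{g_1,\dots,g_k\}$.
\RETURN the first of Cases I--III that is $\alpha$-WEFX, or Case IV if none is.
\end{algorithmic}
\end{algorithm}

The weight in the factor of \cite{HSY} is described as the larger one in their text, while
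their pseudocode uses the weight of agent~1. Our statement covers both readings.

\begin{theorem}\label{thm:main}
For two agents with nonzero additive valuations, Algorithm~\ref{alg:knife} returns an
$\alpha$-WEFX allocation for every target $0\le\alpha\le\frac{w}{1+w}$. In particular, it
does so for $\alpha=\frac{w_1}{2\sqrt[3]{m}}$ and for $\alpha=\frac{w_2}{2\sqrt[3]{m}}$,
since both are at most $\frac w2\le\frac{w}{1+w}$.
\end{theorem}

\begin{proof}
It suffices to show that one of the four cases is $\frac{w}{1+w}$-WEFX. Put
$L=\{g_1,\dots,g_{k-1}\}$ and $R=\M\setminus\{g_1,\dots,g_k\}$. Then
\begin{equation}\label{eq:shares}
v_1(L)+v_1(g_k)\ge w_1
\qquad\text{and}\qquad
v_2(R)+v_2(g_k)\ge w_2 .
\end{equation}
The first inequality holds because $k$ is maximal and $v_1(G)\ge w_1$. The second holds
because $v_2(L)\le v_1(L)\le w_1$.

Let $j$ be an agent of weight $w$ and let $i$ be the other agent. One of the two terms in
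$i$'s inequality is at least $w_i/2$. Take the case listed under that term:
\[
\begin{array}{l|cccc}
\text{term} & v_1(g_k) & v_1(L) & v_2(R) & v_2(g_k)\\ \hline
\text{case} & \text{I} & \text{II} & \text{III} & \text{IV}\\
\A_i & \{g_1\} & L & R & \{h\}
\end{array}
\]
Since $v_1(g_1)\ge v_1(g_k)$ and $v_2(h)\ge v_2(g_k)$, this gives $v_i(\A_i)\ge w_i/2$.
Hence $v_i(\A_j)\le1-w_i/2=(1+w)/2$, and
\[
\frac{v_i(\A_i)}{w_i}\ \ge\ \frac12\ \ge\ \frac{w}{1+w}\cdot\frac{v_i(\A_j)}{w_j}.
\]
Agent $j$'s condition holds even with factor $1$. In Cases I and IV, $\A_i$ is a single
good. In Cases II and III, \eqref{eq:shares} gives $v_j(\A_j)\ge w_j$, and therefore
$v_j(\A_i)\le w_i$.
\end{proof}

This completes the proof of the main theorem of \cite{HSY}. The rest of the paper obtains
larger factors from a different procedure.

\paragraph{Cut-and-choose.}
From now on, name the agents so that $r=w_2/w_1\ge1$.

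\begin{algorithm}[ht]
\caption{Cut-and-choose with an integer parameter $k\ge1$, after
\cite[Algorithm~1]{HSY}}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Start with $k+1$ empty piles.
\STATE In nonincreasing order of $v_2$, put each good on a pile of least current
$v_2$-value.
\STATE Agent 1 takes a pile of greatest $v_1$-value, and agent 2 takes the other $k$ piles.
\end{algorithmic}
\end{algorithm}

At most $m$ piles ever receive a good and the others need not be stored, so the running
time is polynomial however large $k$ is.

\begin{theorem}\label{thm:cut}
For two agents with additive valuations and any positive weights, Algorithm~\ref{alg:cut}
with $k=\lfloor\sqrt2\,r\rfloor$ returns a $\frac1{\sqrt2}$-WEFX allocation.
\end{theorem}

\begin{proof}
Let $P$ be any of agent 2's piles. Agent 1's choice gives $v_1(\A_1)\ge v_1(P)$. If
$a\in\A_1$ and $g$ is the last good put on $\A_1$, then
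$v_2(\A_1\setminus\{a\})\le v_2(\A_1\setminus\{g\})\le v_2(P)$, because $v_2(g)\le v_2(a)$
and $g$ went on a pile of least value. Summing over the $k$ piles $P$ gives
\begin{equation}\label{eq:cut}
k\,v_1(\A_1)\ge v_1(\A_2)
\qquad\text{and}\qquad
v_2(\A_2)\ge k\,v_2(\A_1\setminus\{a\})\quad\text{for all }a\in\A_1 .
\end{equation}
Dividing by the weights shows that the allocation is $\min\{r/k,\,k/r\}$-WEFX. Finally,
$x/2\le\lfloor x\rfloor\le x$ for $x\ge1$, so $r/\sqrt2\le k\le\sqrt2\,r$.
\end{proof}

The inequalities \eqref{eq:cut} hold for every $k\ge1$. The best choice of $k$ already
reaches the bound of Proposition~\ref{prop:upper} unless
$\sqrt\varphi<r<2/\sqrt\varphi$. In the appendix we close this gap by imitating the choice
$k=3/2$: there are five piles, and each good is put on two of them.

\begin{theorem}\label{thm:opt}
For two agents with additive valuations and any positive weights, a
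$\frac1{\sqrt\varphi}$-WEFX allocation exists and can be computed in polynomial time. No
larger constant holds for all such instances.
\end{theorem}

\section{Conclusions and Future Work}
The guarantee of \cite{HSY} follows from the fact that one of two summands is at least half
of their sum. For two additive agents, rounding the ratio of the weights gives more, and the
best factor valid for all weights is $1/\sqrt\varphi$. We have not determined the best factor
for each fixed ratio $r$. Our arguments also rely on one bundle being the complement of the
other, and they give no bound for three or more agents.

\appendix
\section{Omitted Proofs}
This appendix concerns only the optimal constant. Theorems~\ref{thm:main} and~\ref{thm:cut}
do not use it.

\subsection{Impossibility Result}
\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Take $r=w_2/w_1=\sqrt\varphi$ and the valuations from \cite{HSY}:
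\[
\begin{array}{c|cccc}
 & a_1 & a_2 & a_3 & a_4\\ \hline
v_1 & 0 & 1 & \varphi & \varphi\\
v_2 & 0 & 0 & 1 & 1
\end{array}
\]
Let $(\A_1,\A_2)$ be $\alpha$-WEFX. There are three possibilities.
\begin{itemize}
\item If $\A_1\subseteq\{a_1,a_2\}$, then $v_1(\A_1)\le1$ and
$v_1(\A_2\setminus\{a_3\})\ge\varphi$, so $\alpha\le r/\varphi$.
\item If $\A_1$ is $\{a_3\}$ or $\{a_4\}$, then $v_1(\A_1)=\varphi$ and
$v_1(\A_2\setminus\{a_1\})=1+\varphi=\varphi^2$, so $\alpha\le r/\varphi$.
\item Otherwise $\A_1$ contains one of $a_3,a_4$ and a further good $a$. Then
$v_2(\A_2)\le1\le v_2(\A_1\setminus\{a\})$, so $\alpha\le1/r$.
\end{itemize}
Both $r/\varphi$ and $1/r$ equal $1/\sqrt\varphi$.
\end{proof}

\subsection{The Optimal Procedure}
Call an allocation an \emph{$(s,t)$-split} if
\[
v_1(\A_1)\ge s\,v_1(\A_2\setminus\{a\})\ \text{ for all }a\in\A_2,
\qquad
v_2(\A_2)\ge t\,v_2(\A_1\setminus\{a\})\ \text{ for all }a\in\A_1 .
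\]
For $s,t>0$ and $0<\alpha\le1$, such an allocation is $\alpha$-WEFX whenever
$\alpha/s\le r\le t/\alpha$.

\begin{lemma}\label{lem:five}
For any two additive valuations, a $(1/\varphi,\,5/4)$-split exists and can be computed in
polynomial time.
\end{lemma}

We first deduce the theorem and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\alpha=1/\sqrt\varphi$. By \eqref{eq:cut}, Algorithm~\ref{alg:cut} returns a
$(1/k,k)$-split, which is $\alpha$-WEFX for $r\in[k/\sqrt\varphi,\,k\sqrt\varphi]$. For
$k\ge2$ the intervals for $k$ and $k+1$ overlap, since $(k+1)/k\le3/2<\varphi$. So one of
$k=\lfloor r\rfloor$ and $k=\lceil r\rceil$ works unless
$\sqrt\varphi<r<2/\sqrt\varphi$. The split of Lemma~\ref{lem:five} is $\alpha$-WEFX for
$r\in[\sqrt\varphi,\,\frac54\sqrt\varphi]$, and this interval contains the gap because
$\varphi>8/5$. Optimality follows from Proposition~\ref{prop:upper}.
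\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:five}]
If $m\le2$, give each agent at most one good. Otherwise write $v=v_2$ and list the goods in
nonincreasing order of $v$. Let $p,q$ be the first two goods, and put $T=v(p)+v(q)$ and
$D=\M\setminus\{p,q\}$.

\smallskip\noindent
\emph{Case 1: $v(D)\le\frac45T$.}
Let $x$ be agent 1's favorite among $p$ and $q$. If $v_1(D)\ge v_1(x)/\varphi$, then
$(D,\{p,q\})$ is the required split. If not, then
$v_1(\M\setminus\{x\})\le(1+1/\varphi)\,v_1(x)=\varphi\,v_1(x)$, and
$(\{x\},\M\setminus\{x\})$ is the required split.

\smallskip\noindent
\emph{Case 2: $v(D)>\frac45T$, that is, $v(\M)>\frac95T$.}
Start with five empty piles. Go through the list, putting a copy of each good on each of the
two piles of least current $v$-value, with ties broken arbitrarily. Let $\A_1$ be agent 1's
favorite pile and let $\A_2=\M\setminus\A_1$. By averaging, $v_1(\A_1)\ge\frac25v_1(\M)$, so
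$v_1(\A_1)\ge\frac23v_1(\A_2)\ge v_1(\A_2)/\varphi$.

If $\A_1$ is empty, we are done. Otherwise let $g$ be its last good and put
$\ell=v(\A_1\setminus\{g\})$. As $g$ has least $v$-value in $\A_1$, it remains to prove that
$v(\A_2)\ge\frac54\ell$. Suppose not. Then $\ell>0$ and
\begin{equation}\label{eq:total}
v(\M\setminus\{g\})<\tfrac94\ell .
\end{equation}

Consider the piles as they stood just before $g$ was placed. One of the two about to receive
$g$ is $\A_1\setminus\{g\}$; call the other $Q$. Each of the four piles other than $Q$ has
value at least $\ell$. By \eqref{eq:total}, the five values sum to less than $\frac92\ell$.
Hence $v(Q)<\ell/2$.

We claim that each of these four piles $P$ has exactly one good outside $Q$. It has at least
one, since $v(P)>v(Q)$. Let $h$ be the last, and let $P',Q'$ be the contents of $P,Q$ just
before $h$ was placed. Since $h$ went on $P'$ and not on $Q'$, we have $v(P')\le v(Q')$. All
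goods of $P$ after $h$ lie in $Q\setminus Q'$, so
\[
\ell\le v(P)\le v(P')+v(h)+v(Q\setminus Q')\le v(h)+v(Q).
\]
Thus $v(h)>\ell/2>v(Q)\ge v(P')$. Every good before $h$ has value at least $v(h)$, so $P'$ is
empty. This proves the claim.

No good lies on more than two piles. The four goods supplied by the claim, counted with
multiplicity, therefore have total value at most $2T$. Likewise, each good of $Q$ lies on
only one of the four other piles. Summing the values of those piles gives
\[
4\ell\le2T+v(Q)<2T+\ell/2,
\]
so $\ell<\frac47T$. Finally, $\ell>0$ implies $g\ne p$, so $v(g)\le v(q)\le T/2$. By
\eqref{eq:total},
\[
v(\M)<\tfrac94\cdot\tfrac47\,T+\tfrac12\,T=\tfrac{25}{14}\,T\le\tfrac95\,T,
\]
which contradicts the assumption of Case~2.

Both cases require only sorting and a linear number of further arithmetic operations and
comparisons.
\end{proof}

\end{document}
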